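# Relative-Error Nyström Approximation via Out-of-Sample Landmark Points: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method approximates an $n\times n$ kernel matrix from $m$ landmark points. When these are data points, it is known that $m=\Omega(\sqrt n)$ can be necessary to approach the best rank-$r$ approximation in the Frobenius norm. We prove that out-of-sample landmark points remove this barrier for the Gaussian kernel. For every data set, in every dimension and at every bandwidth, $(\log n)^{O(\log(3r/\varepsilon))}$ landmark points give a rank-$r$ approximation whose Frobenius error is within a factor $1+\varepsilon$ of optimal. For fixed $r$, we prove a lower bound that matches up to the constant in the exponent. We also show that polylogarithmically many points do not suffice in any Schatten norm of exponent greater than two, or for any other nonconstant radial kernel that is positive definite in all dimensions. The main tool is a dimension-free inequality that finds a dense cluster from the spectrum of a Gaussian kernel matrix.

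## 1 Introduction

Kernel methods represent data points $x_1,\dots,x_n\in\mathbb R^p$ by the symmetric positive semidefinite (SPSD) matrix
$$K_{ij}=\kappa(x_i,x_j)=\langle\Phi(x_i),\Phi(x_j)\rangle ,$$
where $\Phi$ maps into a Hilbert space. The most common example is the Gaussian kernel $\kappa(x,y)=\exp(-\|x-y\|^2/c)$. For large $n$, one would like to replace $K$ by its best rank-$r$ approximation $[\![K]\!]_r$.

The Nyström method [19] offers a compact substitute. Given landmark points $z_1,\dots,z_m$, it forms $C_{ij}=\kappa(x_i,z_j)$, $W_{ij}=\kappa(z_i,z_j)$ and $G=CW^\dagger C^T$. The rank is then reduced to $r$ by either the standard or the modified rule:
$$G^{nys}_{(r)}=C[\![W]\!]_r^\dagger C^T,\qquad G^{opt}_{(r)}=[\![G]\!]_r .$$
Pourkamali-Anaraki and Becker [11] showed that, for landmark points taken from the data, the modified rule is at least as accurate in the trace norm.

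Their analysis meets two difficulties. The first is the Frobenius norm. In the trace norm, a number of data points independent of $n$ gives relative error $1+\varepsilon$ [7, 16]. In the Frobenius norm, Wang and Zhang [17] proved that every choice of $m$ data points can lose a factor $\Omega(\sqrt{1+nr/m^2})$. The second difficulty is out-of-sample landmark points, such as K-means centroids. These work well in experiments, but their guarantees are stated in terms of a quantization error [21] or obtained by reduction to in-sample points [11]. Neither kind of guarantee shows what is gained by leaving the data set.

This paper shows that out-of-sample landmark points resolve the Frobenius difficulty: for the Gaussian kernel, the worst-case number of landmark points drops from order $\sqrt n$ to a power of $\log n$.

### 1.1 Contributions

Define
$$F_n(k)=\Big(2+\frac{\log n}{k}\Big)^k .$$

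1. Theorem 11 shows that every Gaussian kernel matrix admits $m\le F_n(\log(3r/\varepsilon))^{O(1)}$ landmark points with
$$\|K-G^{opt}_{(r)}\|_F\le(1+\varepsilon)\|K-[\![K]\!]_r\|_F .$$
Nothing is assumed about the data, the dimension or the bandwidth. The bound is polylogarithmic in $n$ for fixed $r$ and $\varepsilon$, and it is $n^{o(1)}$ whenever $r/\varepsilon=n^{o(1)}$.
2. Theorem 13 gives a lower bound of the same form for $r\le1/\varepsilon$. In particular, for fixed $r$ and fixed small $\varepsilon$, the worst-case number of landmark points is $(\log n)^{\Theta(\log(1/\varepsilon))}$.
3. The same theorem shows that the Frobenius norm is the last Schatten norm with such a guarantee. For fixed $r$, exponent $q>2$ requires $\exp(\Omega((\log n)^{1-2/q}))$ landmark points, and the spectral norm requires $n^{\Omega(1)}$.
4. Theorem 14 shows that the guarantee characterizes the Gaussian among the nonconstant continuous radial kernels that are positive definite in all dimensions. Each of the others requires $\Omega(\sqrt n)$ landmark points, wherever they are placed.

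To our knowledge, Theorem 11 is the first worst-case Frobenius guarantee for $CW^\dagger C^T$ that goes below the barrier of [17]. Relative Frobenius error is attainable by other kinds of approximation, which change the inner matrix [17] or sample further entries [1, 10]. These need not be projections in feature space, so their residuals need not be SPSD, a property on which sparse Gaussian processes rely [14]. Free landmark points are optimized by gradient methods in [9, 13], without a worst-case bound of this kind on their number.

Our results concern how many landmark points are needed. The construction reads all of $K$, has large constants, and uses closely spaced landmark points in exact arithmetic. We do not propose it as a fast algorithm.

### 1.2 Paper Organization

Section 2 collects notation and known results. Section 3 treats rank reduction and gives an example. Section 4 explains where the landmark points are placed. The upper bound is proved in Section 5 and the lower bounds in Section 6. Section 7 concludes.

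## 2 Notation and Preliminaries

Logarithms are natural, and the constants in upper bounds are absolute. For $k\ge1$, the function $F_n$ is increasing, $F_n(k)\ge\max\{2^k,2+\log n\}$, and $F_n(tk)\le F_n(k)^t$ for $t\ge1$.

Except in Section 6.2, the kernel is Gaussian, and we rescale the data so that $c=2$. We may take
$$\Phi(x)=e^{-\|x\|^2/2}\Psi(x),\qquad \Psi(x)=\bigoplus_{l\ge0}\frac{x^{\otimes l}}{\sqrt{l!}},\qquad\langle\Psi(x),\Psi(y)\rangle=e^{\langle x,y\rangle}.$$

Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order and padded with zeros. The spectral norm is $\|\cdot\|_2$, and $K_S$ is the principal submatrix on an index set $S$. We write
$$\tau=\|K-[\![K]\!]_r\|_F .$$
We use three standard facts, where $\circ$ is the entrywise product.

- **(F1)** If $S\subseteq T$ and $0\preceq M\preceq K_S$, then $\lambda_j(M)\le\lambda_j(K_T)$. Hence $\|M-[\![M]\!]_r\|_F\le\tau$ and $\lambda_{r+j}(M)\le\tau/\sqrt j$.
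- **(F2)** If $A,B\succeq0$, then $A\circ B\succeq0$, $\|A\circ B\|_2\le\|A\|_2\max_iB_{ii}$, and $\operatorname{rank}(A\circ B)\le\operatorname{rank}A\cdot\operatorname{rank}B$.
- **(F3)** If $A$ is symmetric with nonnegative entries and $Au\le tu$ entrywise for a positive vector $u$, then $\|A\|_2\le t$.

For $M\succeq0$ and $\eta>0$, define the effective dimension
$$N_\eta(M)=\sum_j\min\{1,\lambda_j(M)/\eta\}=\min_{M=L+E,\;L,E\succeq0}\big(\operatorname{rank}L+\operatorname{tr}E/\eta\big).\tag{1}$$
The second equality follows from Weyl's inequality, and the minimum is attained by splitting the spectrum at $\eta$. Thus $N_\eta$ is monotone and subadditive.

The kernel is translation invariant, so we may move the origin to any convenient center. Once an origin is fixed, put $a_i=e^{-\|x_i\|^2}$ and call $a(S)=\sum_{i\in S}a_i$ the *mass* of $S$. Since $a_i=\langle\Phi(0),\Phi(x_i)\rangle^2$,
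$$a(S)\le\|K_S\|_2\le\|K_S\|_F.\tag{2}$$
Let $\mathsf M_S(f_{ij})$ be the matrix with entries $\sqrt{a_ia_j}\,f_{ij}$ for $i,j\in S$. Then $K_S=\mathsf M_S(e^{\langle x_i,x_j\rangle})$. If we split $\langle x_i,x_j\rangle$ over orthogonal subspaces and expand the exponential, every term is SPSD. Keeping only some of the terms therefore gives a matrix between $0$ and $K_S$.

We also need two known results. Entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$.

**Lemma 1** (Cohen, Nelson and Woodruff [2, Section 4]). *If $\|A\|_2\le1$ and $\|A\|_F^2\le N$ with $N\ge1$, there is a diagonal matrix $D$ with $O(N)$ nonzero entries such that $\|A^TD^2A-A^TA\|_2\le1/2$.*

**Lemma 2** (Guo, Shamai and Verdú [8]). *Let $A$ be a random variable with finitely many values, and let $s(A)\in\mathbb R^p$. Put $B_t=t\,s(A)+\omega_t$, where $\omega$ is an independent standard Brownian motion. Then*
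$$\mathsf I(A;B_t)=\frac12\int_0^t\mathbb E\big\|s(A)-\mathbb E[s(A)\mid B_{t'}]\big\|^2\,dt'.$$

## 3 The Fixed-Rank Nyström Method

For any set $Z$ of landmark points, $G$ is the Gram matrix of the projections of the $\Phi(x_i)$ onto $\operatorname{span}\Phi(Z)$. Therefore $0\preceq G\preceq K$. Both fixed-rank approximations lie between $0$ and $G$.

The error on an index set $S$ is
$$\mathcal E(S,Z)=\|(K-G)_S\|_2=\sup\Big\{\sum_{i\in S}\langle f,\Phi(x_i)\rangle^2:\ \|f\|\le1,\ f\perp\Phi(Z)\Big\}.$$
This formula shows that clusters can be treated separately:
$$\mathcal E\Big(\bigcup_jS_j,\bigcup_jZ_j\Big)\le\sum_j\mathcal E(S_j,Z_j).\tag{3}$$

For the modified rule, it is enough to control this spectral error.

**Lemma 3.** *If $\|K-G\|_2\le\eta$, then $\|K-G^{opt}_{(r)}\|_F\le\tau+\sqrt r\,\eta$.*

*Proof.* Let $R=K-[\![G]\!]_r\succeq0$. Weyl's inequalities give
$$\lambda_{r+j}(K)\le\lambda_j(R)\le\lambda_{r+j}(G)+\eta\le\lambda_{r+j}(K)+\eta .$$
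The differences $\lambda_j(R)-\lambda_{r+j}(K)$ thus lie in $[0,\eta]$. Their sum is $\sum_{j\le r}(\lambda_j(K)-\lambda_j(G))\le r\eta$, so their Euclidean norm is at most $\sqrt r\,\eta$. The triangle inequality finishes the proof. ∎

**Example 4.** Let $x_i=\sqrt{\log2}\,e_i\in\mathbb R^n$ and $r=1$. Then $K=\frac12(I+\mathbf 1\mathbf 1^T)$, which is a matrix of the type used in [17], and $\tau=\frac12\sqrt{n-1}$.

If $m<n$ data points are used as landmark points, the residual on the other indices is $\frac12(I+\mathbf 1\mathbf 1^T/(m+1))$. Its spectral norm is $(n+1)/(2m+2)$, so the Frobenius error is at least $\sqrt n/(m+1)$ times optimal.

If the centroid is the only landmark point, then $G=2^{-1+1/n}\mathbf 1\mathbf 1^T$ and $\|K-G\|_F\le\frac12\sqrt n$. One out-of-sample point is thus almost exactly optimal.

## 4 Improved Nyström Approximation via Out-of-Sample Points

We remove clusters from the data one at a time and place a few landmark points for each. This requires a way of finding cluster centers and a way of converting a local expansion into landmark points.

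### 4.1 Finding a Center

By (2), no center sees mass greater than $\|K\|_2$. The next theorem is a converse in which neither $n$ nor $p$ appears. Its proof observes a random pair of data points through Gaussian noise. This device is stochastic localization, which Eldan [5] applied to mean-field approximation; see [4] for its information-theoretic form. Conditioning on the observation itself would cost too much entropy here, so we condition on a resampled copy.

**Theorem 5** (A large eigenvalue forces a dense center). *For every Gaussian kernel matrix there is $z\in\mathbb R^p$ with*
$$\sum_{i=1}^ne^{-\|x_i-z\|^2}\ \ge\ \|K\|_2\left(\frac{\|K\|_2}{\|K\|_F}\right)^{22}.$$

*Proof.* Let $\lambda=\|K\|_2$, and let $u$ be the positive unit eigenvector for $\lambda$. Draw indices $(U,V)$ with
$$\Pr(U=i,V=j)=u_iK_{ij}u_j/\lambda.$$
Both marginals equal $(u_i^2)_i$. Put $X=x_U$, $Y=x_V$, $\mu=\mathsf I(U;V)$ and $D=\frac12\mathbb E\|X-Y\|^2$. Direct calculation and Jensen's inequality give
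$$\mu=\mathbb E\log\frac{K_{UV}}{\lambda u_Uu_V}=\mathsf H(U)-D-\log\lambda,\qquad \mu\le\log\frac{\|K\|_F^2}{\lambda^2}.\tag{4}$$

*Step 1: a noisy observation.* Let $B_t=t(X+Y)+\omega_t$. Given the path up to time $t$, the law of $(U,V)$ is proportional to
$$u_iu_j\exp\Big(-\tfrac12\|x_i-x_j\|^2+\langle B_t,x_i+x_j\rangle-\tfrac t2\|x_i+x_j\|^2\Big).$$
This law depends only on $B_t$ and is symmetric in $i,j$. Hence $\bar x_t=\mathbb E[X\mid B_t]=\mathbb E[Y\mid B_t]$ is a martingale, and $\gamma(t)=\mathbb E\|\bar x_1-\bar x_t\|^2$ is nonincreasing on $[0,1]$.

At $t=1$ the terms $\langle x_i,x_j\rangle$ cancel. So $U$ and $V$ are independent and identically distributed given $B_1$. By the Pythagorean theorem,
$$\mathbb E\|X-\bar x_t\|^2=D+\gamma(t),\qquad\mathbb E\|X+Y-2\bar x_t\|^2=2D+4\gamma(t).$$
Lemma 2 now gives
$$\mathsf I(U,V;B_t)=tD+2\int_0^t\gamma,\qquad\mathsf I(U;B_1\mid V)\le\frac D2+\frac12\int_0^1\gamma.\tag{5}$$
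For the second relation, we applied Lemma 2 conditionally on $V$ and used that knowing $V$ cannot increase the error in estimating $X$.

Since $\mathsf I(U;V\mid B_1)=0$, the chain rule and symmetry yield
$$\mu=\mathsf I(U,V;B_1)-\mathsf I(U;B_1\mid V)-\mathsf I(V;B_1\mid U)\ge\int_0^1\gamma .$$
In particular, $\gamma(1/2)\le2\mu$.

*Step 2: two halves.* The increments $B'=B_{1/2}$ and $B''=B_1-B_{1/2}$ are independent and identically distributed given $(U,V)$. By (5),
$$\mathsf I(B';B'')=2\,\mathsf I(U,V;B_{1/2})-\mathsf I(U,V;B_1)=4\int_0^{1/2}\gamma-2\int_0^1\gamma\le2\mu.$$
Put $x'=\mathbb E[X\mid B']$ and $x''=\mathbb E[X\mid B'']$. Each has mean squared distance $\gamma(1/2)$ from $\bar x_1$. Hence
$$\mathbb E\big\|x'-\mathbb E[x'\mid B'']\big\|^2\le\mathbb E\|x'-x''\|^2\le4\gamma(1/2).$$

*Step 3: resampling.* Given $B'$, draw $\xi$ from the conditional law of $B''$, independently of $(U,V)$. Then $(B',\xi)$ has the law of $(B',B'')$, and $U\to B'\to\xi$ is a Markov chain. Data processing gives $\mathsf I(U;\xi)\le2\mu$. The random point $z=\mathbb E[X\mid\xi]=\mathbb E[x'\mid\xi]$ satisfies
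$$\mathbb E\|X-z\|^2=\mathbb E\|X-x'\|^2+\mathbb E\|x'-z\|^2\le D+5\gamma(1/2)\le D+10\mu.$$

For every probability vector $\pi$, Jensen's inequality gives $\log\sum_ie^{f_i}\ge\sum_i\pi_i(f_i-\log\pi_i)$. Apply this with $\pi$ the law of $U$ given $\xi$, and take expectations:
$$\mathbb E\log\sum_ie^{-\|x_i-z\|^2}\ge\mathsf H(U\mid\xi)-\mathbb E\|X-z\|^2\ge\mathsf H(U)-D-12\mu=\log\lambda-11\mu.$$
The bound on $\mu$ in (4) completes the proof. ∎

**Remark 6.** At the cost of a factor $e$, the center can be taken to be a centroid of $s=\lceil10\log n\rceil$ data points, for $n\ge2$. Replace $z$ by the average of $s$ independent draws from the law of $X$ given $\xi$. This increases $\mathbb E\|X-z\|^2$ by at most $(D+10\mu)/s$. That quantity is at most $1$, because (4) and $\lambda\ge1$ give $D+\mu\le\log n$.

### 4.2 From Local Expansions to Landmark Points

Taylor expansion about cluster centers is familiar from the fast Gauss transform [20], where the number of terms depends on $p$. We avoid that dependence by expanding only along a few selected lines.

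Call a feature vector a *$k$-jet* if, for some $y,v\in\mathbb R^p$, it is a linear combination of
$$\partial_t^l\Psi(y+tv)\big|_{t=0},\qquad0\le l\le k.$$
By finite differences, a $k$-jet is a limit, as $h\to0$, of combinations of the $k+1$ vectors $\Phi(y+lhv)$, $0\le l\le k$.

**Lemma 7.** *Let $g_i$, $i\in S$, be $k$-jets with $\langle g_i,g_j\rangle=\langle g_i,\Phi(x_j)\rangle=M_{ij}$ for all $i,j\in S$. For every $\eta>0$ there is a set $Z$ with*
$$|Z|=O\big((k+1)N_\eta(M)\big),\qquad\mathcal E(S,Z)\le\|K_S-M\|_2+2\eta.$$

*Proof.* If $N_\eta(M)<1$, then $\|M\|_2<\eta$ and we take $Z=\emptyset$.

Otherwise, let $\Gamma=\sum_ig_ig_i^T$, acting on the span of the $g_i$. Apply Lemma 1 to the matrix with rows $(\Gamma+\eta I)^{-1/2}g_i$, whose squared Frobenius norm is at most $N_\eta(M)$. This selects $O(N_\eta(M))$ of the $g_i$. Any $f$ in the span that is orthogonal to the selected vectors satisfies $f^T\Gamma f\le\frac12f^T(\Gamma+\eta I)f$, that is, $f^T\Gamma f\le\eta\|f\|^2$.

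The vectors $\Phi(x_j)-g_j$ are orthogonal to all the $g_i$ and have Gram matrix $K_S-M$. So projecting the $\Phi(x_j)$ onto the selected jets leaves a residual Gram matrix of norm at most $\|K_S-M\|_2+\eta$.

Keep a basis among the selected jets and replace each member by its finite-difference approximation. The projections converge as $h\to0$, so for small $h$ the error increases by at most $\eta$. Let $Z$ consist of the points used in these differences. ∎

## 5 Main Theoretical Results

We first obtain an error that is small compared with the whole Frobenius norm. The argument uses that norm as a potential, as in the matrix decomposition of Frieze and Kannan [6].

**Lemma 8.** *For every index set $T$ and $0<\delta\le1$, there is a set $Z$ with $|Z|\le F_n(\log(3/\delta))^{O(1)}$ and $\mathcal E(T,Z)\le\delta\|K_T\|_F$.*

*Proof.* Assume $T\neq\emptyset$, and put
$$\varphi=\|K_T\|_F,\qquad\theta=(\delta/2)^{23},\qquad\eta=\frac{\delta\theta^2\varphi}{24},\qquad k=\Big\lceil\log_2\frac{24}{\delta\theta^3}\Big\rceil.$$
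Start with $T'=T$. While $\|K_{T'}\|_2>\delta\varphi/2$, remove a cluster as follows.

By Theorem 5, we can choose the origin so that $a(T')\ge\theta\varphi$. Let
$$S=\Big\{i\in T':\ \sum_{j\in T'}K_{ij}^2\le\frac{2\varphi}\theta\,a_i\Big\}.$$
The other indices of $T'$ have total mass at most $\frac\theta{2\varphi}\varphi^2$. Thus $\|K_S\|_F\ge a(S)\ge\theta\varphi/2$. The clusters are disjoint, so there are at most $4/\theta^2$ of them.

Consider $A=\mathsf M_S(e^{2\langle x_i,x_j\rangle})$, whose entries are $K_{ij}^2/\sqrt{a_ia_j}$. By the definition of $S$, fact (F3) applies with the vector $(\sqrt{a_i})_i$ and gives $\|A\|_2\le2\varphi/\theta$.

Let $g_i$ be the truncation of $\Phi(x_i)$ to tensors of order at most $k$. This is a $k$-jet with $y=0$ and $v=x_i$. The hypothesis of Lemma 7 holds with
$$M=\mathsf M_S\Big(\sum_{l\le k}\frac{\langle x_i,x_j\rangle^l}{l!}\Big).$$
Comparing power series gives $0\preceq K_S-M\preceq2^{-(k+1)}A$. Hence $\|K_S-M\|_2\le\eta$.

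For $i\in S$ we have $1=K_{ii}^2\le2\varphi a_i/\theta$. Since $\varphi\le n$, it follows that $\|x_i\|^2\le\log(2n/\theta)\le k+\log n$. Therefore
$$N_\eta(M)\le\frac{\operatorname{tr}M}\eta\le\frac\varphi\eta\sum_{l\le k}\frac{(k+\log n)^l}{l!}\le\frac\varphi\eta\,e^kF_n(k).$$
Lemma 7 provides $F_n(k)^{O(1)}$ landmark points with error at most $3\eta$ on $S$.

By (3), the clusters together contribute at most $12\eta/\theta^2=\delta\varphi/2$. The final set $T'$ contributes at most $\delta\varphi/2$ without any landmark points. The bound on $|Z|$ follows because $4/\theta^2\le2^k$ and $k=O(\log(3/\delta))$. ∎

The optimal error $\tau$ can be arbitrarily small compared with $\|K\|_F$, so Lemma 8 is not yet a relative bound. The next two lemmas remove clusters until the two quantities are comparable.

**Lemma 9.** *Let $y_i$, $i\in S$, lie in a subspace of dimension at most $r$, with $\|y_i\|^2\le\ell$ for an integer $\ell\ge1$. If $M=\mathsf M_S(e^{\langle y_i,y_j\rangle})$ satisfies $\lambda_{r+1}(M)\le\eta$, where $\eta>0$, then $N_\eta(M)\le6\ell e^\ell r^2$.*

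*Proof.* Write $N=N_\eta$, and let $Y$ be the Gram matrix of the $y_i$. If $0\preceq A\preceq M$, splitting the spectrum of $A$ at $\eta$ gives $A=L+E$ with $\operatorname{rank}L\le r$ and $\operatorname{tr}E\le\eta N(A)$. By (1) and (F2),
$$N(A\circ Y/l)\le r^2+(\ell/l)\,N(A)\qquad(l\ge1).\tag{6}$$

Let $M^{(l)}=\mathsf M_S(\langle y_i,y_j\rangle^l/l!)\preceq M$. Then $N(M^{(0)})\le1$ and $M^{(l)}=M^{(l-1)}\circ Y/l$. Induction with (6) gives
$$N(M^{(l)})\le r^2\sum_{j\le l}\ell^j/j!\le r^2e^\ell.$$
Moreover, $\sum_{l\ge2\ell}M^{(l)}\preceq M\circ Y/(2\ell)$. Subadditivity and (6) now give
$$N(M)\le2\ell r^2e^\ell+r^2+\tfrac12N(M),$$
which implies the claim. ∎

**Lemma 10.** *There is $P=(2r)^{O(1)}$ with the following property. Suppose that $\varphi=\|K_T\|_F\ge P\tau$ and $0<\eta\le\tau$. Then there are $S\subseteq T$ and $Z$ with*
$$\|K_S\|_F\ge\frac\varphi P,\qquad\mathcal E(S,Z)\le P\Big(\frac{\tau^2}\varphi+\eta\Big),\qquad|Z|\le P\log(2n)\frac{\tau^2}{\eta^2}.$$

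*Proof.* Put $b=(2r)^{12}$ and $w=8rb^2$, and require $P\ge12e\,r^2w^2$. From $\varphi^2\le r\|K_T\|_2^2+\tau^2$ we get $\|K_T\|_2\ge\varphi/\sqrt{2r}$. By Theorem 5, we can choose the origin so that $a(T)\ge\varphi/b$.

The matrix $\Sigma=\sum_{i\in T}a_ix_ix_i^T$ has the same nonzero eigenvalues as $\mathsf M_T(\langle x_i,x_j\rangle)\preceq K_T$. Write $x_i=y_i+v_i$, where $y_i$ is the projection onto the $r$ leading eigenvectors of $\Sigma$ (all of them if there are fewer). Put $t_{ij}=\langle v_i,v_j\rangle$. By (F1),
$$\sum_{i\in T}a_i\|y_i\|^2\le r\varphi,\qquad\sum_{i,j\in T}a_ia_jt_{ij}^2\le\tau^2.\tag{7}$$

*Step 1: many of the $y_i$ are short.* Discard the indices with $a_i<\varphi/(4bn)$ and those with $\|y_i\|^2>4rb$. Each group has mass at most $\varphi/(4b)$. Since $\varphi\ge1$, the remaining points satisfy $\|x_i\|^2\le\log(4bn)$.

By the pigeonhole principle, there is an integer $1\le\ell\le4rb$ for which the set $S_1$ of remaining indices with $\ell-1\le\|y_i\|^2\le\ell$ has mass at least $\varphi/w$. Let $M_0=\mathsf M_{S_1}(e^{\langle y_i,y_j\rangle})\preceq K_{S_1}$. By (F1) and Lemma 9 at level $\tau$,
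$$\operatorname{tr}\big(M_0-[\![M_0]\!]_r\big)\le6\ell e^\ell r^2\tau.\tag{8}$$
Consequently
$$e^{\ell-1}\varphi/w\le\operatorname{tr}M_0\le r\varphi+6we^\ell r^2\tau.$$
By the requirement on $P$, the last term is at most half of the left side. Hence
$$e^\ell\le2e\,rw.\tag{9}$$

*Step 2: the kernel is nearly linear in the $v_i$.* Put $\Delta_{ij}=e^{t_{ij}}-1-t_{ij}$. For real $t$ we have
$$0\le e^t-1-t\le2(\cosh t-1)\le t^2\cosh t.$$
Let $Q=\mathsf M_{S_1}(\cosh t_{ij})\preceq K_{S_1}$ and $L=[\![Q]\!]_r$. Then $\operatorname{tr}L\le r\varphi$ and $\|Q-L\|_F\le\tau$.

With $\rho=2rw$, the set $S_2=\{i\in S_1:L_{ii}\le\rho a_i\}$ has mass at least $\varphi/(2w)$. Since $L\succeq0$, we have $|L_{ij}|\le\rho\sqrt{a_ia_j}$ for $i,j\in S_2$. There are two cases for such a pair.

- If $\cosh t_{ij}\le2\rho$, then $\Delta_{ij}\le2\rho\,t_{ij}^2$.
- If $\cosh t_{ij}>2\rho$, then $(Q-L)_{ij}\ge\frac12\sqrt{a_ia_j}\cosh t_{ij}$. Hence $a_ia_j\Delta_{ij}\le a_ia_j\cosh^2t_{ij}\le4(Q-L)_{ij}^2$.

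Summing and using (7), we obtain $\sum_{i,j\in S_2}a_ia_j\Delta_{ij}\le(2\rho+4)\tau^2\le3\rho\tau^2$. Therefore
$$S=\Big\{i\in S_2:\ \sum_{j\in S_2}a_j\Delta_{ij}\le12\rho w\,\tau^2/\varphi\Big\}$$
has mass at least $\varphi/(4w)$. By (2) and (F3),
$$\|K_S\|_F\ge\frac\varphi{4w},\qquad\|\mathsf M_S(\Delta_{ij})\|_2\le12\rho w\,\frac{\tau^2}\varphi.\tag{10}$$

*Step 3: the landmark points.* Let $s=r+\lceil\tau^2/\eta^2\rceil$. Write $v_i=v_i'+v_i''$, where $v_i'$ is the projection onto the $s$ leading eigenvectors of $\Sigma$. By (F1), $\|\mathsf M_S(\langle v_i'',v_j''\rangle)\|_2\le\eta$.

Consider the 1-jets
$$g_i=\sqrt{a_i}\,\Big(\Psi(y_i)+\partial_t\Psi(y_i+tv_i')\big|_{t=0}\Big).$$
The three components of the data lie in mutually orthogonal subspaces. Differentiating $e^{\langle\cdot,\cdot\rangle}$ therefore verifies the hypothesis of Lemma 7 with
$$M=\mathsf M_S\big(e^{\langle y_i,y_j\rangle}(1+\langle v_i',v_j'\rangle)\big).$$
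We have $K_S-M=\mathsf M_S\big(e^{\langle y_i,y_j\rangle}(\Delta_{ij}+\langle v_i'',v_j''\rangle)\big)$. So (F2) and (10) give
$$\|K_S-M\|_2\le e^\ell\big(12\rho w\,\tau^2/\varphi+\eta\big).$$

The matrix $M$ is the entrywise product of a principal submatrix of $M_0$ with an SPSD matrix of rank at most $s+1$ and diagonal at most $1+\log(4bn)$. By (1) and (8),
$$N_\eta(M)\le r(s+1)+6\ell e^\ell r^2\big(1+\log(4bn)\big)\frac\tau\eta.$$
By their definitions and (9), the numbers $b,w,\rho,e^\ell$ are all $(2r)^{O(1)}$. Lemma 7 now gives the result, with $P$ a sufficiently large fixed power of $2r$. ∎

**Theorem 11** (Few out-of-sample points give relative error). *Let $K$ be the Gaussian kernel matrix of any $n$ points in $\mathbb R^p$, with any bandwidth. Let $r\ge1$ and $0<\varepsilon\le1$, and put $k=\log(3r/\varepsilon)$. There are*
$$m\le\Big(2+\frac{\log n}k\Big)^{O(k)}$$
*landmark points in $\mathbb R^p$ such that*
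$$\|K-G\|_2\le\frac\varepsilon{\sqrt r}\,\|K-[\![K]\!]_r\|_F\qquad\text{and}\qquad\|K-G^{opt}_{(r)}\|_F\le(1+\varepsilon)\,\|K-[\![K]\!]_r\|_F .$$

*Proof.* If $\tau=0$, at most $r$ data points reproduce $K$ exactly. Otherwise, take $P$ from Lemma 10 and put
$$\delta=\frac\varepsilon{\sqrt r},\qquad\Theta=\frac{8P^3}\delta,\qquad J=1+2P^2\log n,\qquad\eta=\frac{\delta\tau}{4PJ}.$$
Start with $T=\{1,\dots,n\}$. While $\|K_T\|_F\ge\Theta\tau$, apply Lemma 10, keep its landmark points, and remove $S$ from $T$.

Let $\varphi_1,\varphi_2,\dots$ be the values of $\|K_T\|_F$ at the start of these steps. Then $\varphi_{j+1}^2\le(1-P^{-2})\varphi_j^2$, so $\varphi_{j+1}\le(1-\frac1{2P^2})\varphi_j$. Since $1\le\varphi_j\le n$, there are at most $J$ steps. Summing the geometric series backwards from the last step gives $\sum_j1/\varphi_j\le2P^2/(\Theta\tau)$. The removed clusters thus contribute a total error of at most
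$$\frac{2P^3\tau}\Theta+PJ\eta=\frac{\delta\tau}2.$$
They use at most $JP\log(2n)\,\tau^2/\eta^2\le(2r/\varepsilon)^{O(1)}\log^4(2n)$ landmark points.

The remaining set has $\|K_T\|_F<\Theta\tau$. Lemma 8 with accuracy $\delta/(2\Theta)$ gives error at most $\delta\tau/2$ on it, using $F_n(O(k))^{O(1)}$ landmark points.

Both counts are at most $F_n(k)^{O(1)}$. By (3), we have $\|K-G\|_2\le\delta\tau$, and Lemma 3 gives the Frobenius bound. ∎

**Remark 12.** For bounded data, a much simpler construction gives a constant factor even in the spectral norm. Suppose that $\|x_i\|^2\le\ell$ for all $i$ and an integer $\ell\ge1$, and that $\lambda_{r+1}(K)>0$. Define $y_i$, $t_{ij}$ and $M_0$ as in Lemma 10, using all indices.

Then $K-M_0$ is the entrywise product of $\mathsf M(t_{ij})$, whose norm is at most $\lambda_{r+1}(K)$, with the SPSD matrix $e^{\langle y_i,y_j\rangle}\sum_lt_{ij}^l/(l+1)!$, whose diagonal is at most $e^\ell$. By Lemmas 7 and 9, some $O(\ell e^\ell r^2)$ of the projected points $y_i$ give
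$$\|K-G\|_2\le(e^\ell+2)\,\lambda_{r+1}(K),$$
independently of $n$ and $p$.

## 6 Lower Bounds for Out-of-Sample Landmark Points

In this section the landmark points are arbitrary, and $\widehat K$ is any matrix of rank at most $r$ with $0\preceq\widehat K\preceq G$. This covers both rank reduction rules.

Both proofs use one observation. If $\Phi'$ is a feature map for $\sqrt\kappa$, then $x\mapsto\Phi'(x)\Phi'(x)^T$ is a feature map for $\kappa$ under the Hilbert–Schmidt inner product. In this model, *every combination of $m$ landmark features is an operator of rank at most $m$*. Related rank arguments appear in Vybíral's variant of the Schur product theorem [15] and in lower bounds for superpositions of coherent and Gaussian quantum states [3, 18].

### 6.1 The Gaussian Kernel

Let $\|\cdot\|_{(q)}$ denote the Schatten $q$-norm, so that $q=\infty$ is the spectral norm.

**Theorem 13** (The count and the norm are sharp). *Let $d,k,r$ be positive integers with $k\le d/320$, and let $2<q\le\infty$. There is a Gaussian kernel matrix of size $n=r2^d$ such that, for any $m\le(d/k)^k$ landmark points:*

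*(a) $\|K-\widehat K\|_F>(1+e^{-23k})\,\|K-[\![K]\!]_r\|_F$;*

*(b) if $k\le d^{1-2/q}/640$, then $\|K-\widehat K\|_{(q)}\ge2\,\|K-[\![K]\!]_r\|_{(q)}$.*

*Proof.* Put $\alpha=\sqrt{20k/d}\le1/4$, and let $S$ index the cube $\{\pm\sqrt\alpha\}^d$. The matrix $K_S$ is a tensor power of a $2\times2$ matrix. Its eigenvalues are $\Lambda\tanh^j\alpha$ with multiplicity $\binom dj$, where $\Lambda=(1+e^{-2\alpha})^d$, and its leading eigenvector is constant.

Let $\psi$ be the unit vector proportional to $\sum_{i\in S}\Phi(x_i)$. Testing $(K-G)_S$ on the constant vector gives
$$\|K-G\|_2\ge\Lambda\operatorname{dist}\big(\psi,\operatorname{span}\Phi(Z)\big)^2.$$

In the operator model, the nonzero eigenvalues of $\psi$ are proportional to those of the kernel matrix of $\sqrt\kappa$ on the cube. They are therefore proportional to $\tanh^j(\alpha/2)$, with multiplicity $\binom dj$. Since $m\le\binom dk$, the Eckart–Young theorem shows that the squared distance is at least $\Pr(\mathrm{Bin}(d,\sigma)>k)$, where
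$$\sigma=\frac{\tanh^2(\alpha/2)}{1+\tanh^2(\alpha/2)}\ge\frac{\alpha^2}5.$$
The mean $d\sigma$ is at least $4k$. Chebyshev's inequality gives $\Pr(\mathrm{Bin}(d,\sigma)\le k)\le16/(9d\sigma)\le4/9$. Thus, for any data set containing the cube,
$$\lambda_1(K-\widehat K)\ge\|K-G\|_2\ge\Lambda/2.\tag{11}$$

Add $r-1$ further points, each repeated $2^d$ times. As these move away from the cube and from each other, the spectrum of $K$ tends to that of $K_S$, together with zeros and $r-1$ copies of $2^d>\Lambda$. Since $\tanh\alpha<\alpha$, a large enough separation gives
$$\lambda_{r+1}(K)\le\Lambda/4,\qquad\|K-[\![K]\!]_r\|_{(t)}^t\le\Lambda^t\big(e^{d\alpha^t}-1\big)\tag{12}$$
for $t=2$ and, if $q$ is finite, for $t=q$.

For (a), use (11) together with $\lambda_j(K-\widehat K)\ge\lambda_{r+j}(K)$ for $j\ge2$:
$$\|K-\widehat K\|_F^2\ge\tau^2+\frac{\Lambda^2}4-\frac{\Lambda^2}{16}\ge\Big(1+\frac3{16}e^{-20k}\Big)\tau^2>(1+e^{-23k})^2\tau^2.$$

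For (b) with finite $q$, the assumption gives $d\alpha^q\le32^{-q/2}\le4^{-q}/2$. By (12), the optimal error is then at most $\Lambda/4$. The same holds for $q=\infty$. Comparison with (11) proves (b). ∎

For $e^{-d/14}\le\varepsilon\le e^{-23}$, take $k=\lfloor\log(1/\varepsilon)/23\rfloor$ in part (a). If $r\le1/\varepsilon$, then $\log n\le d$, and the lower bound is at least $F_n(\log(3r/\varepsilon))^{\Omega(1)}$. This matches Theorem 11 up to the constant in the exponent. Taking the largest admissible $k$ in part (b) gives the bounds for $q>2$ stated in Section 1.1.

### 6.2 Other Radial Kernels

Let $\kappa(x,y)=f(\|x-y\|^2)$, where $f$ is continuous and $f(0)=1$. By Schoenberg's theorem [12], $\kappa$ is positive definite in every dimension exactly when $f(t)=\int e^{-st}\,d\nu(s)$ for a probability measure $\nu$ on $[0,\infty)$. The number
$$v=f(2)-f(1)^2=\operatorname{Var}_\nu(e^{-s})$$
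vanishes only for Gaussian and constant kernels. It is positive, for example, for the Laplace, Matérn and rational quadratic kernels.

**Theorem 14** (The gain is specific to the Gaussian kernel). *Let $K$ be the matrix of such a kernel on $e_1,\dots,e_n\in\mathbb R^n$, and let $r\ge1$. If $\|K-\widehat K\|_F\le2\|K-[\![K]\!]_r\|_F$, then $m+1\ge v\sqrt n/6$.*

*Proof.* Let $\Phi_s(x)$ be the operator feature of the kernel $e^{-s\|x-y\|^2}$. It has rank one and trace one. The map $\Phi(x)=(\Phi_s(x))_s$, with inner products integrated against $\nu$, is a feature map for $\kappa$.

Put $\psi=(e^{-s}\Phi_s(0))_s$. For $i\ne j$,
$$\langle\Phi(e_i),\Phi(e_j)\rangle=\langle\Phi(e_i),\psi\rangle=\|\psi\|^2=f(2).$$
So the vectors $\Phi(e_i)-\psi$ are orthogonal and have norm at most one. The mean $\bar\Phi$ of the $\Phi(e_i)$ is therefore within $n^{-1/2}$ of $\psi$.

Let $g=\sum_jc_j\Phi(z_j)$. The operator $g_s-\psi_s$ has rank at most $m+1$ and trace $\sum_jc_j-e^{-s}$. By the Cauchy–Schwarz inequality,
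$$\|g-\psi\|^2\ge\frac1{m+1}\int\Big(\sum_jc_j-e^{-s}\Big)^2d\nu(s)\ge\frac v{m+1}.$$
Testing $K-G$ on the constant vector now gives
$$\|K-\widehat K\|_F^{1/2}\ge\sqrt n\,\operatorname{dist}\big(\bar\Phi,\operatorname{span}\Phi(Z)\big)\ge\sqrt{\frac{nv}{m+1}}-1.$$
Since $K=(1-f(2))I+f(2)\mathbf 1\mathbf 1^T$, the optimal error is at most $\sqrt n$. The hypothesis thus implies $\sqrt{nv/(m+1)}\le(1+\sqrt2)\,n^{1/4}$, and $(1+\sqrt2)^2<6$. ∎

## 7 Conclusion

For the Gaussian kernel, out-of-sample landmark points combined with the modified rank reduction achieve relative Frobenius error on every data set. At fixed rank and fixed small $\varepsilon$, the worst-case number of points is $(\log n)^{\Theta(\log(1/\varepsilon))}$, compared with $\Omega(\sqrt n)$ for in-sample points. The polylogarithmic bound fails for larger Schatten exponents and for the other radial kernels in Schoenberg's class.

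Two questions remain open. Our bound is quasi-polynomial in $r$, and we do not know whether a polynomial dependence is possible when $r$ is much larger than $1/\varepsilon$. We also do not know whether comparable landmark points can be found in time nearly linear in $n$.
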